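# Power Envelopes for the TSLS Estimand with Weak Instruments and Treatment Effect Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vestre (2026) gives two-step likelihood ratio (TLR) tests of the TSLS estimand that are valid with weak instruments and heterogeneous effects. This paper asks how far they can be improved. We work in the Gaussian limit experiment, with any known covariance matrix and $d_Z\ge2$ instruments. We find the largest power that valid, similar and unbiased tests can have at each parameter value, up to an explicit ratio times a constant that depends only on the level. One randomized test is exactly unbiased and attains the unbiased envelope everywhere within this error. The remaining results assume Vestre's Kronecker covariance. The error for similar and unbiased tests is then $O(d_Z^{-1/2})$ at every instrument strength. As $d_Z$ grows with nonzero endogeneity, the two-sided TLR tests have limiting power no greater than their first-step level at some alternatives where the envelope tends to one. For each fixed $d_Z$, we find the exact largest probability, averaged over first-stage directions, that an unbiased confidence set is bounded. It is strictly below the power of the first-stage F-test.

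## 1. Introduction

We study tests of

$$\mathcal H_0:\beta=\beta_0\qquad\text{vs.}\qquad\mathcal H_1:\beta\ne\beta_0,\qquad\text{where}\qquad\beta\equiv\frac{\gamma'\Sigma_{ZZ}\delta}{\gamma'\Sigma_{ZZ}\gamma}$$

is the two-stage least squares (TSLS) estimand. Here $\delta$ and $\gamma$ are the reduced-form and first-stage coefficients on $d_Z\ge2$ instruments with Gram matrix $\Sigma_{ZZ}$. When treatment effects are heterogeneous, $\delta$ need not be proportional to $\gamma$. The null is then a single quadratic restriction,

$$g\equiv2\gamma'\Sigma_{ZZ}(\delta-\beta_0\gamma)=0 .$$

Vestre (2026) tests this restriction with a likelihood ratio (TLR) statistic and a pretest in the style of Berger and Boos (1994). He recenters the statistic to obtain a test that is nearly unbiased in simulations. He also shows that the first-stage F-statistic decides whether the TLR confidence set is bounded. His power benchmark is the Wald test, which is invalid with weak instruments. This leaves open how much power is available, and what exact unbiasedness would cost.

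This paper addresses both questions in the Gaussian limit experiment with known covariance. In whitened coordinates we observe $Q\sim\mathfrak N(q,I)$, and $g=\sum_j\kappa_jq_j^2$ with known $\kappa_j$. Define

$$\sigma^2\equiv4\sum_j\kappa_j^2q_j^2+2\sum_j\kappa_j^2,\qquad\sigma_\circ^2\equiv4\sum_j\kappa_j^2q_j^2+2\sum_{j:\,\kappa_jg<0}\kappa_j^2,\qquad\bar\kappa\equiv\max_j|\kappa_j|. \tag{1}$$

Our main result gives the largest power available at any alternative $q$, at level $\alpha<1/2$.

| Class of tests | Largest power at $q$ | Error at most |
|---|---|---|
| Valid | $\Phi(\lvert g\rvert/\sigma_\circ-z_1)$ | $C\bar\kappa/\sigma_\circ$ |
| Similar | $\Phi(\lvert g\rvert/\sigma-z_1)$ | $C\bar\kappa/\sigma$ |
| Unbiased | $\Phi(g/\sigma-z_2)+\Phi(-g/\sigma-z_2)$ | $C\bar\kappa/\sigma$ |

Here $z_k\equiv\Phi^{-1}(1-\alpha/k)$, and $C$ depends on $\alpha$ alone. No invariance is imposed and no limit is taken. A single randomized test attains the last row at all $q$. Under Vestre's Kronecker covariance, that test is uniformly most powerful unbiased up to $O(d_Z^{-1/2})$, however weak the instruments are.

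The first two rows differ for the following reason. The usual way to hide an alternative is to perturb its mean at random, and this can only raise the variance of the data. A power function is analytic, however, so that of a similar test also equals $\alpha$ at the complex solutions of $g=0$. Imaginary perturbations lower the variance. Eigenvalues of both signs can therefore be used against a similar test, and only those of one sign against a valid test.

We obtain two further results under the Kronecker covariance. First, with many instruments and nonzero endogeneity, the two-step TLR test and its recentered version can miss almost all of the available power. Second, for every fixed $d_Z$, no exactly unbiased confidence set is bounded as often as the F-test rejects, on average over first-stage directions. We find the sharp replacement for the F-test.

We do not compute $C$. The table is therefore uninformative when instruments are both few and weak, and the attaining tests are benchmarks, not tuned procedures. The result on bounded confidence sets is exact, and covers few weak instruments as well.

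**Literature.** The closest optimality result is due to Yap (2025). With many or strong instruments, he shows that a jackknife score test is asymptotically uniformly most powerful unbiased among functions of three leave-one-out statistics. He allows non-normal errors and estimated variances, which we do not. Within the Gaussian experiment, we remove the restriction on the competing tests, bound the error uniformly, and attain the bound with an exactly unbiased test. Ding and Yap (2026) give Bonferroni score tests that are valid with a fixed number of instruments and any covariance. One of them matches the Wald test under strong identification. Our tests use the same bias-corrected score.

With constant effects, power envelopes are studied by Andrews et al. (2006) and Moreira (2009), and Mikusheva and Sun (2022) find the detection rate with many instruments. Bei and Navjeevan (2026) show that similar tests have low power near a point where the gradient of the restriction vanishes. Dufour (1997) shows that valid confidence sets must sometimes be unbounded.

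The proofs borrow several ideas. Random-sign mixtures are standard in minimax testing (Ingster and Suslina, 2003). Continuing a power function to complex parameters goes back to Linnik (1968). Generating similar tests with a differential operator is due to Wijsman (1958), and we combine it with the equation of Stein (1972). The work here lies in making the upper and lower bounds meet with constants free of the dimension.

**Roadmap.** Section 2 describes the experiment. Section 3 examines the TLR tests with many instruments. Section 4 states the envelopes and the result on bounded confidence sets. Section 5 concludes, and the Appendix contains the proofs.

## 2. Set-up and Notation

**The experiment.** Let $\tau\equiv(\delta',\gamma')'$, scaled by $\sqrt n$ as in Staiger and Stock (1997). We observe

$$\hat\tau\sim\mathfrak N(\tau,\Sigma),$$

where $\Sigma$ and $\Sigma_{ZZ}$ are known and positive definite, and $d_Z\ge2$. All results concern this experiment, including those in which $d_Z$ grows. Let $\Sigma_{\hat\gamma}$ be the covariance of $\hat\gamma$. The concentration parameter is $\mu^2\equiv\gamma'\Sigma_{\hat\gamma}^{-1}\gamma$, and the first-stage statistic is $\hat F\equiv\hat\gamma'\Sigma_{\hat\gamma}^{-1}\hat\gamma/d_Z$. We write $\mathfrak C^2_d(\lambda)$ for a chi-squared variable with $d$ degrees of freedom and noncentrality $\lambda$.

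**Eigenvalue representation.** Following Vestre (2026), let

$$\Gamma(\beta_0)\equiv\begin{bmatrix}0&\Sigma_{ZZ}\\ \Sigma_{ZZ}&-2\beta_0\Sigma_{ZZ}\end{bmatrix},\qquad\Sigma^{1/2}\Gamma(\beta_0)\Sigma^{1/2}=XAX',$$

with $X$ orthogonal and $A=\operatorname{diag}(\kappa_j)$. There are $d_Z$ eigenvalues of each sign. Set $Q\equiv X'\Sigma^{-1/2}\hat\tau\sim\mathfrak N(q,I)$ and $\xi\equiv\|q\|^2$. Then $g(q)=q'Aq$ has the sign of $\beta-\beta_0$, and $\sigma^2$ in (1) is the variance of $g(Q)$. Put

$$\Delta\equiv g/\sigma,\qquad\varepsilon\equiv\bar\kappa/\sigma,\qquad\Delta_\circ\equiv g/\sigma_\circ,\qquad\varepsilon_\circ\equiv\bar\kappa/\sigma_\circ .$$

Some results use the covariance structure that Vestre derives in the weak-instrument limit.

**Assumption KR** (Kronecker Covariance). *$\Sigma=\Omega\otimes\Sigma_{ZZ}^{-1}$ for a $2\times2$ matrix $\Omega$.*

Under KR the eigenvalues take two values, $\kappa_+>0>\kappa_-$, so $\varepsilon\le(2d_Z)^{-1/2}$ at every $q$. Let $Q_\pm$ and $q_\pm$ be the corresponding blocks. Write $S_\pm\equiv\|Q_\pm\|^2$ and $\varrho\equiv(\kappa_++\kappa_-)/(\kappa_+-\kappa_-)$.

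To express $\Delta$ in the parameters of the model, let $\beta_{\rm ols}\equiv\Omega_{12}/\Omega_{22}$, $\omega_0\equiv\beta_{\rm ols}-\beta_0$ and $h^2\equiv\Omega_{11}/\Omega_{22}-\beta_{\rm ols}^2$. Let $\nu^2\equiv\|\Sigma_{ZZ}^{1/2}(\delta-\beta\gamma)\|^2/\|\Sigma_{ZZ}^{1/2}\gamma\|^2$ measure heterogeneity. Under KR, substitution gives

$$\Delta=\frac{\mu^2(\beta-\beta_0)}{\sqrt{\mu^2\{h^2+\nu^2+(\omega_0+\beta-\beta_0)^2\}+d_Z(h^2+2\omega_0^2)}}.$$

**Classes of tests.** Fix $\alpha\in(0,1/2)$. A test is a measurable function $\phi(Q)\in[0,1]$, with power $\pi_\phi(q)\equiv\mathbb E_q[\phi(Q)]$. Since $d_Z\ge2$, the null points with $\gamma\ne0$ are dense in the cone $\{g=0\}$. Power is continuous, so we may take the whole cone as the null. A test is

- *valid* if $\pi_\phi\le\alpha$ on the cone;
- *similar* if $\pi_\phi=\alpha$ on the cone;
- *unbiased* if it is valid and $\pi_\phi\ge\alpha$ off the cone;
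- *radial*, under KR, if it depends only on $(S_+,S_-)$, as Vestre's tests do.

Finally, let $\psi_1(y)\equiv\mathbf 1\{y>z_1\}$ and $\psi_2(y)\equiv\mathbf 1\{|y|>z_2\}$. Let $\Pi_k(t)$ be the expectation of $\psi_k$ under $\mathfrak N(t,1)$.

## 3. On the Power of the Two-Step TLR Tests

Under KR, put $a\equiv\sqrt{(1+\varrho)/2}$ and $b\equiv\sqrt{(1-\varrho)/2}$. Vestre's statistics are

$$\mathrm{SLR}=a\sqrt{S_+/d_Z}-b\sqrt{S_-/d_Z},\qquad\mathrm{TLR}=\mathrm{SLR}^2,\qquad\mathrm{RTLR}=(\mathrm{SLR}-\hat b)^2,$$

where $\hat b$ is the mean of SLR at the null point closest to $Q$. A two-step test first forms a confidence interval for $\xi$ with coverage $1-\alpha_1$, where $0<\alpha_1<\alpha$. It then compares the statistic with the largest $(1-\alpha+\alpha_1)$ null quantile over that interval.

Vestre uses $\alpha_1=10^{-5}$. His simulations suggest that the RTLR test is nearly unbiased, and that it is approximately valid with the $\mathfrak C_1^2$ critical value. Neither property holds uniformly in the number of instruments.

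**Lemma MI** (Many Instruments). *Assume KR. Fix $\varrho\ne0$, $s>0$ and $\alpha_1$. Let $\xi=s^2d_Z$ and $d_Z\to\infty$.*

1. *Under the null, $\mathbb P[d_Z\mathrm{RTLR}>\chi^2_{1,1-\alpha}]\to1$.*
2. *There are alternatives with $|\Delta|\to\infty$ along which the limit superior of the power is at most $\alpha_1$, for both the two-step TLR test and the two-step RTLR test.*

*Proof.* See Appendix A.1. ∎

The lemma does not contradict the validity of the two-step tests. The next section shows that an exactly unbiased test has power tending to one at the same alternatives.

## 4. Power Envelopes for the TSLS Estimand

**Upper bounds.** We begin with what no test can exceed.

**Proposition PB** (Power Bounds). *There is a constant $C$, depending only on $\alpha$, such that the following hold for every $d_Z\ge2$, $\Sigma$, $\Sigma_{ZZ}$ and $\beta_0$, and every $q$ with $g(q)\ne0$.*

1. *If $\phi$ is valid, then $\pi_\phi(q)\le\Pi_1(|\Delta_\circ|)+C\varepsilon_\circ$.*
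2. *If $\phi$ is similar, then $\pi_\phi(q)\le\Pi_1(|\Delta|)+C\varepsilon$. Under KR, this bound also holds for every valid radial test.*
3. *If $\phi$ is unbiased, then $\pi_\phi(q)\le\Pi_2(\Delta)+C\varepsilon$.*

*Proof.* See Appendix A.3. ∎

The test may be chosen with knowledge of $q$. The radial case covers every valid way of recentering the TLR statistic as a function of $(S_+,S_-)$, or of choosing its critical value from these statistics.

**Attainment.** Each bound is reached within the same order of error.

**Proposition AT** (Attainment). *There is a constant $C$, depending only on $\alpha$, such that the following hold for every $d_Z\ge2$, $\Sigma$, $\Sigma_{ZZ}$ and $\beta_0$.*

1. *For $k=1,2$ there are a randomized test $\phi_k$ and a function $H_k\ge0$ such that, for all $q$,*
$$\pi_{\phi_k}(q)=\alpha+g(q)^k\,\mathbb E_q[H_k(Q)],\qquad\mathbb E_q[H_k(Q)]>0,\qquad|\pi_{\phi_k}(q)-\Pi_k(\Delta)|\le C\varepsilon .$$
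*In particular $\phi_1$ is similar and $\phi_2$ is unbiased. Under KR both are radial. The same statement holds with $(g,\Delta)$ replaced by $(-g,-\Delta)$.*
2. *For each $q$ with $g(q)\ne0$, some valid test has power at least $\Pi_1(|\Delta_\circ|)-C\varepsilon_\circ$ at $q$.*
3. *Under KR with $\varrho\ne0$, there are $c>0$ and a sequence of alternatives with $\varepsilon\to0$ along which every unbiased test has power at most $\Pi_2(\Delta)-c\varepsilon$. The error for $\phi_2$ therefore cannot be reduced to $o(\varepsilon)$.*

*Proof.* See Appendix A.4. ∎

The test $\phi_2$ is a smoothed test based on the studentized score

$$\frac{Q'AQ-\operatorname{tr}A}{\sqrt{4\|AQ\|^2-2\operatorname{tr}A^2}},$$

with a correction that makes it exactly unbiased. It is a continuous function of $(\hat\tau,\Sigma,\Sigma_{ZZ})$. With $d_Z$ fixed, inserting consistent estimators of the two matrices therefore leaves its limiting power unchanged along weak-instrument sequences.

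Combining the two propositions, every unbiased test $\phi$ satisfies

$$\pi_\phi(q)\le\pi_{\phi_2}(q)+2C\varepsilon(q)\qquad\text{for all }q .$$

Under KR the last term is at most $\sqrt2\,C/\sqrt{d_Z}$. With many instruments, an unbiased test thus gains essentially nothing from a correct guess about which instruments are relevant.

A test that is merely valid can gain from such a guess. For example, assume KR with $\varrho=0$ and $\xi/d_Z\to0$. Then $\Delta_\circ/\Delta\to\sqrt2$. By statement 2 of Proposition PB, this gain is unavailable to similar tests and to radial tests.

**Bounded confidence sets.** A possibly randomized confidence set for $\beta$ is *unbiased* if, for each $\beta_0$, the test that rejects when $\beta_0$ is excluded is unbiased. Vestre's Lemma UC shows that boundedness of the two-step TLR set is decided by the one-sided F-test at level $\alpha-\alpha_1$. For unbiased sets, a two-sided test takes its place.

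Let $0<c_1<c_2$ solve

$$\mathbb P[c_1\le\mathfrak C^2_{d_Z}\le c_2]=\mathbb P[c_1\le\mathfrak C^2_{d_Z+2}\le c_2]=1-\alpha .\tag{2}$$

These are the critical values of the classical unbiased test of a normal variance (Tate and Klett, 1959). Define $\bar p(\mu^2)\equiv\mathbb P\big[\mathfrak C^2_{d_Z}(\mu^2)\notin[c_1,c_2]\big]$.

**Proposition BC** (Bounded Confidence Sets). *Assume KR and fix $d_Z\ge2$.*

1. *Fix $\mu^2$ and $\delta-\beta_{\rm ols}\gamma$, and average uniformly over the direction of $\Sigma_{\hat\gamma}^{-1/2}\gamma$. Every unbiased confidence set is bounded with average probability at most $\bar p(\mu^2)$. If its tests are radial, the bound holds without averaging.*
2. *There is a randomized unbiased confidence set with radial tests that, almost surely, is bounded if and only if $d_Z\hat F\notin[c_1,c_2]$.*
3. *As $\mu\to0$, $\bar p(\mu^2)=\alpha+O(\mu^4)$. For every $\mu^2>0$, $\bar p(\mu^2)$ is strictly below the power of the level-$\alpha$ F-test.*

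*Proof.* See Appendix A.5. ∎

With two instruments and $\alpha=0.05$, the F-test rejects when $\hat F>3.00$. The set in statement 2 is bounded when $\hat F>4.77$ or $\hat F<0.04$. So near-unbiasedness cannot be improved to exact unbiasedness while keeping the level-$\alpha$ F-test threshold. The argument uses exactness, and we make no such claim about approximately unbiased sets.

Without KR, even similarity can be costly. Take $\Sigma_{ZZ}=I$, $\Sigma_{\hat\gamma}=\operatorname{diag}(1/d_Z,1,\dots,1)$ and $\gamma=(1,0,\dots,0)'$. As $\beta_0\to\infty$, both $|\Delta|$ and $\varepsilon$ converge to limits no greater than $(2d_Z-2)^{-1/2}$. By Proposition PB and Fatou's lemma, a set built from similar tests is bounded with probability at most $\alpha+O(d_Z^{-1/2})$.

Compare the test that rejects when $d_Z\mathrm{TLR}$, the squared distance from $Q$ to the cone, exceeds $\chi^2_{d_Z,1-\alpha}$. It is valid for every $\Sigma$, because each null point with $\gamma\ne0$ lies in a $d_Z$-dimensional subspace of the cone (Appendix A.2). Its confidence set is bounded whenever the F-test rejects (Vestre, 2026, Appendix A.11). In the example $\mu^2=d_Z$, so this happens with probability tending to one as $d_Z$ grows.

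## 5. Conclusion

In the Gaussian experiment with known covariance, we have found the power envelopes of valid, similar and unbiased tests of the TSLS estimand, up to errors whose constants are free of the dimension. One randomized test attains the unbiased envelope at all parameter values within that error.

Under Kronecker covariance, the results locate the limits of the TLR approach. With many instruments and nonzero endogeneity, the power of the two-sided tests can be raised from nearly zero to nearly one at some alternatives. With any number of instruments above one, exact unbiasedness lowers the direction-averaged probability of a bounded confidence set below the power of the F-test. Numerically useful constants, and the exact envelope with few weak instruments at finite $\beta_0$, remain open.

## A. Proofs

Write $d=d_Z$. Let $\varphi$ be the standard normal density in the relevant dimension. A prime on a vector denotes transposition without complex conjugation. In Appendices A.2–A.4, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$, unless stated otherwise.

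### A.1 Proof of Lemma MI

By symmetry take $\varrho>0$. If $S\sim\mathfrak C_d^2(\lambda)$, then

$$\mathbb E(\sqrt S-\sqrt{d+\lambda})^2\le\operatorname{Var}(S)/(d+\lambda)\le4.\tag{3}$$

The null point closest to $Q$ has block norms $\sqrt d\,(bT,aT)$, where $T\equiv b\sqrt{S_+/d}+a\sqrt{S_-/d}$. By (3), $\hat b=B(T)+O(d^{-1/2})$, where

$$B(t)\equiv a\sqrt{1+b^2t^2}-b\sqrt{1+a^2t^2}=\frac{\varrho}{a\sqrt{1+b^2t^2}+b\sqrt{1+a^2t^2}}.$$

On $[0,\infty)$ the function $B$ is strictly decreasing, with $0<B<1$ and $|B'|\le ab\le1/2$.

Take $\|q_+\|^2=(b^2s^2-\eta)d$ and $\|q_-\|^2=(a^2s^2+\eta)d$. Then $\xi=s^2d$, and the null is $\eta=0$. By (3), SLR converges in probability to

$$n_\eta\equiv a\sqrt{1+b^2s^2-\eta}-b\sqrt{1+a^2s^2+\eta}.$$

Since $\mathrm{SLR}^2+T^2=(S_++S_-)/d\to2+s^2$, we obtain

$$\mathrm{SLR}-\hat b\ \xrightarrow{p}\ R(n_\eta),\qquad R(n)\equiv n-B\big(\sqrt{2+s^2-n^2}\big).$$

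Under the null, $n_0=B(s)<1$. Hence $\sqrt{2+s^2-n_0^2}>s$ and $R(n_0)>0$. Thus $d\,\mathrm{RTLR}\to\infty$ in probability, which proves statement 1.

On $(0,1)$ we have $R'\ge1/2$. For small fixed $\eta>0$ it follows that $0<n_\eta<n_0$ and $0<R(n_\eta)<R(n_0)$. When the first-step interval covers $\xi$, the critical value is at least the null quantile at $\xi$. That quantile tends to $n_0^2$ for TLR and to $R(n_0)^2$ for RTLR. Each statistic has a strictly smaller limit, so the power is at most $\alpha_1+o(1)$. Finally, scale $A$ to have eigenvalues $a^2$ and $-b^2$. Then $g=-\eta d$ and $\sigma=O(\sqrt d)$, so $|\Delta|\to\infty$. ∎

### A.2 Two auxiliary lemmas

The formula $\pi_\phi(p)=\int\phi(x)\varphi(x-p)\,dx$ extends $\pi_\phi$ to an entire function on $\mathbb C^{2d}$.

**Lemma CN** (Complex Null). *Let $p\in\mathbb C^{2d}$ satisfy $p'Ap=0$. If $\phi$ is similar, then $\pi_\phi(p)=\alpha$. If $\phi$ is unbiased, then $\pi_\phi(p)=\alpha$ and $\nabla\pi_\phi(p)=0$.*

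*Proof.* An unbiased test has $\pi_\phi\ge\alpha$ everywhere by continuity, with equality on the real cone. Its gradient therefore vanishes there. It suffices to show that an entire function vanishing on the real cone vanishes on the complex cone.

Use the linear coordinates $(\gamma,e)$, with $e=\Sigma_{ZZ}(\delta-\beta_0\gamma)$, so that $g=2\gamma'e$. The function vanishes at $(\gamma,K\gamma)$ for all real $\gamma$ and real antisymmetric $K$. By analyticity it does so for complex ones. If $\gamma\ne0$ and $\gamma'e=0$, then $e=K\gamma$ with $K=ew'-we'$, for any $w$ with $w'\gamma=1$. Such points are dense in the cone because $d\ge2$. ∎

We use the following case of Chatterjee (2009, Theorem 2.2). Let $N$ be a standard normal vector. Let $W=f(N)$, with $f$ twice continuously differentiable and $\mathbb EW^4<\infty$. The total variation distance from $W$ to the normal law with the same mean and variance is at most

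$$2\sqrt5\,\big(\mathbb E\|\nabla f(N)\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2f(N)\|_{\rm op}^4\big)^{1/4}\big/\operatorname{Var}W .$$

**Lemma NA** (Normal Approximation). *Suppose the two fourth-root factors are $O(1)$ and $O(1/\sigma)$ respectively, and $\operatorname{sd}(W)\ge1/2$. Then the distance above is $O(1/\sigma)$. If also $|\Delta|\le\sigma^{1/4}$ and*
$$|\mathbb EW-\Delta|+|\operatorname{sd}(W)-1|=O\big((1+\Delta^2)/\sigma\big),$$
*then $\mathbb E\psi_k(W)=\Pi_k(\Delta)+O(1/\sigma)$.*

*Proof.* The first claim is the cited bound. For the second, we may take $\sigma$ large. The mean and standard deviation of $W$ are then within $O(\sigma^{-1/2})$ of $(\Delta,1)$. On that neighborhood, the derivatives of the normal expectation of $\psi_k$ with respect to these two parameters are $O(e^{-\Delta^2/8})$. ∎

### A.3 Proof of Proposition PB

Rescale $A$ so that $\bar\kappa=1$, and change its sign if necessary so that $g(q)>0$. When proving statement 1, write $\sigma,\Delta$ for $\sigma_\circ,\Delta_\circ$. We may assume that $\sigma$ exceeds a large constant and that $\Delta\le\sigma^{1/4}$. Otherwise the bounds exceed one for large $C$.

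**A family of null points.** For statements 2 and 3, let $E$ be the orthogonal complement of $\{Aq,A^2q\}$. For statement 1, let $E$ be the intersection of this complement with the negative eigenspace of $A$. Choose an orthonormal basis $(e_j)$ of $E$ that diagonalizes the form $A$ on $E$, and put $b_j=e_j'Ae_j$. Removing at most two dimensions lowers the squared Frobenius norm by at most 4. Hence $|b_j|\le1$ and

$$\sigma^2-8\le4\|Aq\|^2+2\sum_jb_j^2\le\sigma^2 .$$

For small complex $\theta$ and signs $\varsigma_j=\pm1$, define

$$s_j(\theta)\equiv\frac{2\theta b_j}{1-2\theta b_j},\qquad p_\varsigma(\theta)\equiv q+2\theta Aq+\sum_j\varsigma_j\sqrt{s_j(\theta)}\,e_j .$$

By the choice of $E$, the value of $g$ at this point does not depend on the signs:

$$g(p_\varsigma(\theta))=g(q)+4\theta\|Aq\|^2+4\theta^2q'A^3q+\sum_jb_js_j(\theta)=\sigma\Delta+\theta\sigma^2\{1+O(|\theta|+\sigma^{-2})\}.\tag{4}$$

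This function has a real zero $\theta_*\in[-2\Delta/\sigma,-\Delta/(2\sigma)]$. Let $\tilde F(\theta)$ be the average of $\pi_\phi(p_\varsigma(\theta))$ over the signs. We claim that

$$\tilde F(\theta_*)\le\alpha\ \text{ in all cases},\qquad\tilde F(\theta_*)=\alpha\ \text{ and }\ \tilde F'(\theta_*)=0\ \text{ if }\phi\text{ is unbiased}.\tag{5}$$

- *Valid tests in statement 1.* Every $b_j$ is negative, so $s_j(\theta_*)>0$. The points $p_\varsigma(\theta_*)$ are real null points.
- *Similar and unbiased tests.* Apply Lemma CN. For the derivative, use the chain rule with a holomorphic branch of each nonzero $\sqrt{s_j}$ near $\theta_*\ne0$.
- *Valid radial tests.* The Poisson mixture formula for noncentral chi-squared laws shows that $\pi_\phi(p)$ is an entire function of $(p_+'p_+,\,p_-'p_-)$. Under KR the space $E$ is $A$-invariant, so the $e_j$ are eigenvectors of $A$. At $p=p_\varsigma(\theta_*)$,
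$$p_-'p_-=(1+2\theta_*\kappa_-)^2\|q_-\|^2+\sum_{j:\,b_j<0}s_j(\theta_*)\ge0 .$$
Since $g(p)=0$, also $p_+'p_+\ge0$. Thus $\pi_\phi(p)$ equals the power at a real null point.

**An exponential family.** Write $N=Q-q$ and

$$T\equiv2(Aq)'N+\sum_jb_j\{(e_j'N)^2-1\}.$$

Let $P_0$ be the law under $q$. For small real $\theta$, let $dP_\theta\propto e^{\theta T}dP_0$. Under $P_\theta$, the component $x_0$ of $N$ in $E^\perp$ is $\mathfrak N(2\theta Aq,I)$. The coordinates $x_j=e_j'N$ are $\mathfrak N(0,1+s_j(\theta))$, and all are independent. Put $F(\theta)\equiv\mathbb E_\theta\phi$. Then

$$F(\theta)=\int\phi(q+x)\,\varphi(x_0-2\theta Aq)\prod_jn_{s_j}(x_j)\,dx,\qquad\tilde F(\theta)=\int\phi(q+x)\,\varphi(x_0-2\theta Aq)\prod_ja_{s_j}(x_j)\,dx,$$

where $n_s$ is the $\mathfrak N(0,1+s)$ density and $a_s(x)\equiv\varphi(x)e^{-s/2}\cosh(x\sqrt s)$. Both integrals are holomorphic for small complex $\theta$. We now show that

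$$|F(\theta)-\tilde F(\theta)|\le C(1+\Delta^2)/\sigma\qquad\text{for complex }\theta\text{ with }|\theta-\theta_*|\le1/\sigma .\tag{6}$$

For complex $|s|\le1/5$, the functions $a_s$ and $n_s$ integrate to one and are bounded in modulus by $Ce^{-5x^2/12}$. They have the same value and the same $s$-derivative at $s=0$. For $|s|,|s'|\le1/10$, Cauchy's estimates therefore give

$$|a_s-n_s|\le C|s|^2e^{-5x^2/12},\qquad|n_s-n_{s'}|\le C|s-s'|e^{-5x^2/12}.$$

For real $|s'|\le1/10$ we also have $1/n_{s'}\le Ce^{5x^2/9}$.

Let $P_*=P_{\theta_*}$. Put $U_j=a_{s_j(\theta)}/n_{s_j(\theta_*)}$ and $V_j=n_{s_j(\theta)}/n_{s_j(\theta_*)}$, evaluated at $x_j$. Under $P_*$ these pairs are independent across $j$, and each variable has mean one. With norms taken in $L^2(P_*)$,

$$\sum_j\|V_j-1\|^2\le C\sum_j\frac{b_j^2}{\sigma^2}\le C,\qquad\sum_j\|U_j-V_j\|^2\le C|\theta|^4\sum_jb_j^4\le\frac{C(1+\Delta^2)^2}{\sigma^2}\le C .$$

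Let $D_l=\prod_{j\le l}U_j-\prod_{j\le l}V_j$. The increment

$$D_l-D_{l-1}=D_{l-1}(U_l-1)+(U_l-V_l)\prod_{j<l}V_j$$

is orthogonal to $D_{l-1}$. Also $\|\prod_{j<l}V_j\|^2=\prod_{j<l}(1+\|V_j-1\|^2)\le C$. Hence

$$\|D_l\|^2\le(1+2\|U_l-1\|^2)\|D_{l-1}\|^2+C\|U_l-V_l\|^2 .$$

Iterating gives $\|D_l\|\le C(1+\Delta^2)/\sigma$ for all $l$. The density ratio for $x_0$ has squared norm $\exp(4|\theta-\theta_*|^2\|Aq\|^2)\le e$. The Cauchy–Schwarz inequality now gives (6).

Set $W\equiv(T-\mathbb E_*T)/\sigma$, so that $F'(\theta_*)=\sigma\mathbb E_*[\phi W]$. Let $\rho\equiv(1+\Delta^2)/\sigma$. By (5), (6) and Cauchy's estimate,

$$\mathbb E_*\phi\le\alpha+C\rho\ \text{ in all cases},\qquad|\mathbb E_*\phi-\alpha|+|\mathbb E_*[\phi W]|\le C\rho\ \text{ if }\phi\text{ is unbiased}.\tag{7}$$

**The Neyman–Pearson step.** Take $k=1$ for statements 1 and 2, and $k=2$ for statement 3. We have $\mathbb E_\theta T=4\theta\|Aq\|^2+\sum_jb_js_j$. Comparison with (4) gives $\mathbb E_*T=-\sigma\Delta+O(\Delta^2)$. For $\theta\in[\theta_*,0]$,

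$$\operatorname{Var}_\theta W=\sigma^{-2}\Big\{4\|Aq\|^2+2\sum_jb_j^2(1+s_j)^2\Big\}=1+O(\rho).$$

Under each $P_\theta$, $W$ is a quadratic polynomial in standard normal variables. Its gradient is $O(1)$ in $L^4$, and its Hessian has norm $O(1/\sigma)$. Lemma NA gives

$$\mathbb E_0\psi_k(W)=\Pi_k(\Delta)+O(1/\sigma),\qquad\mathbb E_*\psi_k(W)=\alpha+O(\rho),\qquad\mathbb E_*[W\psi_2(W)]=O(1/\sigma).\tag{8}$$

The last estimate uses $\mathbb E_*[W\psi_2(W)]=-\mathbb E_*[W\mathbf 1\{|W|\le z_2\}]$.

Put $t=-\theta_*\sigma\in[\Delta/2,2\Delta]$. Then $dP_0/dP_*=L(W)$, where $L(y)=e^{ty}/\mathbb E_*e^{tW}$. Since $\mathbb E_*W=0$ and $\operatorname{Var}_\theta W\ge1/2$ on $[\theta_*,0]$, we have $\mathbb E_*e^{tW}\ge e^{t^2/4}$.

For $k=1$, let $\ell$ be the positive constant $L(z_1)$. For $k=2$, let $\ell$ be the affine function that agrees with $L$ at $\pm z_2$. The coefficients of $\ell$ are $O(e^{tz_k-t^2/4})$. Because $L$ is increasing and convex, $\{\phi-\psi_k(W)\}\{L(W)-\ell(W)\}\le0$. By (7) and (8),

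$$\pi_\phi(q)-\mathbb E_0\psi_k(W)\le\mathbb E_*[\{\phi-\psi_k(W)\}\ell(W)]\le Ce^{tz_k-t^2/4}\rho\le C/\sigma .$$

The first estimate in (8) completes the proof. ∎

### A.4 Proof of Proposition AT

We prove statement 1 for any quadratic polynomial $g(x)=x'Ax+2b'x+c$, with $A$ symmetric and $0<\|A\|_{\rm op}\le1$. Here $\sigma^2=4\|Aq+b\|^2+2\operatorname{tr}A^2$, and the error will be $C/\sigma$. The stated case follows by dividing $A$ by $\pm\bar\kappa$. Fix $k\in\{1,2\}$ and write $z=z_k$.

**The operator.** Let $r=Ax+b$. For $i\ge2$, let $m_i=r'A^{i-2}r$ and $t_i=\operatorname{tr}A^i$. Define

$$u\equiv g(x)-\operatorname{tr}A,\qquad v\equiv4m_2-2t_2,\qquad\mathcal L\equiv-2r'\nabla+\operatorname{tr}(A\nabla^2),\qquad\mathcal G\equiv u+\mathcal L .$$

The operator $\mathcal G$ is $g$ evaluated at the commuting operators $x_j-\partial_j$. Gaussian integration by parts gives $\mathbb E_q[(x_j-\partial_j)H]=q_j\mathbb E_qH$. Hence

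$$\mathbb E_q[\mathcal G^kH]=g(q)^k\,\mathbb E_qH\tag{9}$$

for every smooth $H$ whose derivatives through order $2k$ grow at most polynomially. We will choose $H\ge0$ so that $\phi=\alpha+\mathcal G^kH$ takes values in $[0,1]$. Where $v>0$, write $s=\sqrt v$ and $y=u/s$.

**A scalar equation.** For $0<w\le1$, define

$$\psi^w(y)\equiv\big(1+e^{-(y^k-z^k)/w}\big)^{-1},\qquad e_w(y)\equiv e^{-|y^k-z^k|/w}.$$

Then $e_w/2\le\min(\psi^w,1-\psi^w)=|\psi^w-\psi_k|\le e_w$, and $\int e_w\,dy\le Cw$. Thus $\alpha_w\equiv\int\psi^w\varphi$ satisfies $|\alpha_w-\alpha|\le C_0w$. Put $f_w=\psi^w-\alpha_w$ and

$$K_w(y)\equiv\frac1{\varphi(y)}\int_y^\infty(t-y)^{k-1}f_w(t)\varphi(t)\,dt,\qquad\text{so that}\qquad(y-\partial_y)^kK_w=f_w .$$

The function $K_w$ is positive. For $k=1$ this holds because $f_w$ is increasing with mean zero. For $k=2$, $f_w$ is even and increasing in $|y|$, with mean zero. So $\int_y^\infty f_w\varphi>0$ for $y>0$, and $K_w$ is even.

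For $0\le i\le2k$ we have

$$|K_w^{(i)}(y)|\le C(1+|y|)^{-k-i}+Cw^{k-i}e_w(y)\,\mathbf 1\{i>k,\ |y|\le z+1\}.\tag{10}$$

On $|y|\le z+1$, this follows from $(\varphi K_w)^{(k)}=(-1)^kf_w\varphi$ and $|f_w^{(a)}|\le Cw^{-a}e_w$ for $a=1,2$. On $|y|\ge z+1$ we have $|y^k-z^k|\ge|y|/(z+1)$, so $|f_w^{(a)}(y)|\le C|y|^{-a}$ for $a\le4$. For $y\ge z+1$, (10) then follows by differentiating

$$K_w(y)=\int_0^\infty t^{k-1}e^{-yt-t^2/2}f_w(y+t)\,dt .$$

The range $y\le-z-1$ is treated in the same way, since the defining integral over $(y,\infty)$ equals minus the integral over $(-\infty,y)$.

**A remainder free of the dimension.** Let $\chi(v)\in[0,1]$ be smooth, with $|v^a\chi^{(a)}(v)|\le C$ for $a\le4$. Suppose it is supported where $v\ge t_2/2$ and $sw\ge1$. Set $F(u,v)=\chi(v)s^{-k}K_w(y)$. We claim that, on the support of $\chi$,

$$|\mathcal G^kF-\chi f_w(y)|\le\frac Cs+\frac{C\chi\,e_w(y)}{sw}.\tag{11}$$

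Write $[f,h]=\nabla f'A\nabla h$. Direct differentiation gives

$$\mathcal Lu=-v,\quad\mathcal Lm_i=-4m_{i+1}+2t_{i+1},\quad[u,u]=4m_3,\quad[u,m_i]=4m_{i+2},\quad[m_i,m_j]=4m_{i+j+1}.$$

On functions of $(u,v)$, the chain rule gives $\mathcal G=\mathcal D+\mathcal R$, where

$$\mathcal D=u-v\partial_u,\qquad\mathcal R=(8t_3-16m_3)\partial_v+4m_3\partial_u^2+32m_4\partial_u\partial_v+64m_5\partial_v^2 .$$

At fixed $v$ we have $\mathcal D=s(y-\partial_y)$, so $\mathcal D^kF=\chi f_w(y)$. The remainder in (11) is $\mathcal RF$ for $k=1$, and $\mathcal R\mathcal DF+\mathcal G\mathcal RF$ for $k=2$.

Call a fixed linear combination of the $m_i$ and $t_i$ a *coefficient*. We have $|m_i|\le m_2$ and $|t_i|\le t_2$. On the support of $\chi$, $t_2\le2v$ and $m_2\le5v/4$. Every coefficient is therefore $O(s^2)$. For a coefficient $c$ and a function $G(u,v)$,

$$\mathcal G(cG)=c\,\mathcal DG+c\,\mathcal RG+(\mathcal Lc)G+2[c,u]\partial_uG+2[c,v]\partial_vG,$$

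and $\mathcal Lc$, $[c,u]$ and $[c,v]$ are again coefficients. The remainder is thus a sum of a bounded number of terms

$$u^a\,c_1\cdots c_n\,\partial_u^i\partial_v^jF,\qquad a\le1 .$$

Give such a term *weight* $a+2n-i-2j$ and *order* $i+j$. Applying $\mathcal D$ raises each by at most one. The other operations above do not raise the weight, and raise the order by at most two. Each term of the remainder therefore has weight at most $k-l$ and order at most $k+l$, for some $l\in\{1,\dots,k\}$.

Next, $\partial_u^i\partial_v^jF$ is a combination of terms $s^{-k-i-2j}\,v^{a'}\chi^{(a')}\,y^{b'}K_w^{(i+b')}(y)$ with $a'+b'\le j$. When $i+j\le k+l$, a derivative of $K_w$ of order $k+l$ occurs only with $a'=0$. By (10),

$$|\partial_u^i\partial_v^jF|\le Cs^{-k-i-2j}(1+|y|)^{-k}\big(w^{1-l}+\chi w^{-l}e_w\big).$$

Since $|u|=s|y|$ and $s\ge1$, each term of the remainder is at most $Cs^{-l}(w^{1-l}+\chi w^{-l}e_w)$ in modulus. As $sw\ge1$, this proves (11).

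**The test.** Fix a smooth $\vartheta\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\vartheta(2^{-j}s)=1$ for $s>0$. Fix a smooth $\zeta$ with values in $[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. For a constant $M\ge2$, set

$$w_j=M2^{-j},\qquad\eta_j=M^22^{-j},\qquad\chi_j(v)=\zeta(v/t_2)\,\vartheta(2^{-j}s).$$

With all sums over the indices for which $\eta_j\le1/2$, define

$$H\equiv\sum_j(1-\eta_j)\chi_j(v)s^{-k}K_{w_j}(y),\qquad\phi\equiv\alpha+\mathcal G^kH .$$

Where $v<M^4$ we have $H=0$ and $\phi=\alpha$. The sum is locally finite, and $H$ is smooth, nonnegative, and positive for large $v$. On the support of $\chi_j$ we have $sw_j\ge M/2$. So the derivatives of $H$ grow at most polynomially, and (9) applies.

It remains to check that $0\le\phi\le1$ where $s\ge M^2$. Put

$$p_j=\alpha+(1-\eta_j)f_{w_j}(y),\qquad\bar\phi=\Big(1-\sum_j\chi_j\Big)\alpha+\sum_j\chi_jp_j .$$

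Each point lies in the support of at most three of the $\chi_j$. By (11),

$$|\phi-\bar\phi|\le\frac{C_1}s+\frac{C_1}M\sum_j\chi_je_{w_j}(y),\tag{12}$$

where $C_1$ does not depend on $M$. Take $M\ge2C_0/\alpha$. On the support of $\chi_j$,

$$\min(p_j,1-p_j)\ge\alpha\eta_j+\tfrac14e_{w_j}-C_0w_j\ge\frac{\alpha M^2}{4s}+\tfrac14e_{w_j}.$$

Since also $\alpha\ge\alpha M^2/(4s)$, we obtain

$$\min(\bar\phi,1-\bar\phi)\ge\frac{\alpha M^2}{4s}+\tfrac14\sum_j\chi_je_{w_j}.$$

For a large enough $M$, depending only on $\alpha$, this exceeds the right side of (12). Fix such an $M$. Then $\phi$ is a test. It is a continuous function of $u$ and finitely many $m_i$ and $t_i$, so in the TSLS problem it is radial under KR.

**Its power.** We may assume that $\sigma$ exceeds a large constant. Under $q$, the variable $u/\sigma$ has mean $\Delta$ and variance one. The variable $v/\sigma^2$ has mean one and variance at most $16/\sigma^2$. Centered moments of any fixed order of a Gaussian quadratic polynomial are bounded in terms of its variance, with universal constants.

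The event $\mathcal E=\{1/2\le v/\sigma^2\le2\}$ has probability $1-O(\sigma^{-2})$. On it $v\ge t_2$ and $\sum_j\chi_j=1$. By (12),

$$|\phi-\psi_k(y)|\le C/\sigma+Ce_{3M/\sigma}(y)\qquad\text{on }\mathcal E.\tag{13}$$

Suppose $|\Delta|\le\sigma^{1/4}$. Fix a smooth, compactly supported function $\lambda$ with $\lambda(t)=t^{-1/2}$ on $[1/2,2]$. Let $W=(u/\sigma)\lambda(v/\sigma^2)$, which equals $y$ on $\mathcal E$. Hölder's inequality gives $\|W-u/\sigma\|_{L^2}\le C(1+|\Delta|)/\sigma$.

The gradients $\nabla u=2r$ and $\nabla v=8Ar$ are $O(\sigma)$ in every fixed $L^p$, and the Hessians of $u$ and $v$ have norm at most 8. Hence $\nabla W$ is $O(1)$ and $\nabla^2W$ is $O(1/\sigma)$ in $L^4$. Lemma NA gives

$$\mathbb E_q\psi_k(W)=\Pi_k(\Delta)+O(1/\sigma),\qquad\mathbb E_qe_{3M/\sigma}(W)=O(1/\sigma).$$

With (13), $\pi_\phi(q)=\Pi_k(\Delta)+O(1/\sigma)$.

Suppose instead $|\Delta|>\sigma^{1/4}$. By Markov's inequality for the fourth moment, $|u/\sigma-\Delta|\le|\Delta|/2$ with probability $1-O(1/\sigma)$. When this event and $\mathcal E$ both occur, $y$ has the sign of $\Delta$ and $|y|\ge|\Delta|/3$. By (13), $\pi_\phi(q)=\psi_k(\Delta)+O(1/\sigma)$. The same holds for $\Pi_k(\Delta)$. This proves statement 1.

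**Statement 2.** Normalize $\bar\kappa=1$ and take $g(q)>0$ by symmetry. Let $A_+$ be the positive part of $A$, and define

$$g_\circ(x)\equiv g(x)-(x-q)'A_+(x-q)\le g(x).$$

This polynomial has the same value and gradient as $g$ at $q$, and its quadratic part has only the negative eigenvalues of $A$. The variance of $g_\circ(Q)$ under $q$ is therefore $\sigma_\circ^2$. Apply the construction to $g_\circ$ with $k=1$. The resulting test has power at most $\alpha$ wherever $g_\circ\le0$, which includes the null. Its power at $q$ is $\Pi_1(\Delta_\circ)+O(1/\sigma_\circ)$.

**Statement 3.** Constants in this step may depend on $d$ and $\varrho$. Take $\varrho>0$ and $A=\operatorname{diag}(a^2I,-b^2I)$, with $a,b$ as in Section 3. For a unit vector $e$, consider

$$q_+=(bt+an)e,\qquad q_-=(at-bn)e .$$

For fixed $t$, this is a normal location family in $n$ with unit variance, and $n=0$ is a null point. The two-sided $z$-test is uniformly most powerful unbiased in that family (Lehmann and Romano, 2005, Section 4.2). So every unbiased test has power at most $\Pi_2(1)$ at $n=-1$.

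At that point, as $t\to\infty$, we have $|g|=2abt-\varrho$ and $\sigma=2abt-2\varrho+O(1/t)$. Thus $|\Delta|=1+\varrho/\sigma+O(\sigma^{-2})$. Since $\Pi_2'(1)>0$, the claim follows. ∎

### A.5 Proof of Proposition BC

Constants in this proof may depend on $d$. Let

$$\eta=\Sigma_{\hat\gamma}^{-1/2}\gamma,\qquad\rho=h^{-1}\Sigma_{\hat\gamma}^{-1/2}(\delta-\beta_{\rm ols}\gamma).$$

Their estimators $(\hat\eta,\hat\rho)$ are jointly normal with identity covariance, and $\|\hat\eta\|^2=d\hat F$. In these coordinates, $g$ is proportional to $\omega_0\eta'\eta+h\eta'\rho$.

**The bound.** Take $\beta_0\to\infty$ along a sequence on which the tests converge weak-star to a test $\phi_\infty$. The power functions are entire and locally uniformly bounded. They therefore converge locally uniformly, with all derivatives, to the power $\pi_\infty$ of $\phi_\infty$. A bounded set excludes all but finitely many points of the sequence. By Fatou's lemma, the probability of a bounded set is at most $\pi_\infty(\eta,\rho)$.

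Fix a unit vector $e$ with $e'\rho\ne0$. The line $\eta=te$ meets the cone at $t=0$ and at $t=-he'\rho/\omega_0$. By unbiasedness, power minus $\alpha$ has a zero of order at least two at each point. The second point tends to the first. By Rolle's theorem, $t\mapsto\pi_\infty(te,\rho)-\alpha$ and its first three derivatives vanish at zero. Continuity extends this to all $(e,\rho)$. Hence the average of $\pi_\infty$ over directions is $\alpha+O(\mu^4)$.

Let $f_d$ be the $\mathfrak C_d^2$ density. Under the uniform mixture, the direction of $\hat\eta$ is uniform and independent of its norm. The average of $\pi_\infty$ is therefore

$$\int\bar\phi\,f_{d,\mu^2},\qquad f_{d,\mu^2}=e^{-\mu^2/2}\sum_{j\ge0}\frac{(\mu^2/2)^j}{j!}f_{d+2j},$$

for a function $\bar\phi\in[0,1]$ that does not depend on $\mu$. The expansion at $\mu=0$ forces

$$\int\bar\phi f_d=\int\bar\phi f_{d+2}=\alpha .$$

By (2), the function $\psi(x)=\mathbf 1\{x\notin[c_1,c_2]\}$ satisfies the same two equations.

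The ratio $L=f_{d,\mu^2}/f_d$ is a power series with nonnegative coefficients, so it is convex on $(0,\infty)$. Let $\ell$ be its chord through $c_1$ and $c_2$. Then $(\bar\phi-\psi)(L-\ell)\le0$. Also $\int(\bar\phi-\psi)\ell f_d=0$, because $f_{d+2}(x)=xf_d(x)/d$. Hence

$$\int\bar\phi\,f_{d,\mu^2}\le\int\psi\,f_{d,\mu^2}=\bar p(\mu^2).\tag{14}$$

As $|\beta_0|\to\infty$, the two eigenspaces of the form converge to the $\eta$-space and the $\rho$-space. For radial tests, $\pi_\infty$ therefore does not depend on the direction of $\eta$. This proves statement 1. Taking $\bar\phi\equiv\alpha$ in (14) also shows that $\bar p\ge\alpha$.

The expansion in statement 3 follows from (2). For $\mu>0$, $L$ is strictly increasing, so the F-test is the unique most powerful level-$\alpha$ test based on $\hat F$. It differs from $\psi$ because $c_1>0$. This gives the strict inequality.

**Attainment.** Let $f$ be a bounded radial function on $\mathbb R^d$ with $\int f\varphi=0$. As a function of the radius, define

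$$(\mathcal Jf)(r)\equiv e^{r^2/2}\int_r^\infty t^{1-d}\int_t^\infty x^{d-1}f(x)e^{-x^2/2}\,dx\,dt .$$

The inner integral is $O(t^d)$ near zero and $O(t^{d-2}e^{-t^2/2})$ at infinity. So $\mathcal Jf$ is bounded, and the weak Laplacian of $\varphi\,\mathcal Jf$ is $\varphi f$. Integrating against $e^{m'x-\|m\|^2/2}$ gives

$$\mathbb E_mf=\|m\|^2\,\mathbb E_m[\mathcal Jf],$$

where $\mathbb E_m$ is expectation under $\mathfrak N(m,I)$.

Take $J_0(x)=\psi(\|x\|^2)-\alpha$ and $J_1=\mathcal JJ_0$. Since $\mathbb E_mJ_0=O(\|m\|^4)$, we have $\mathbb E_0J_1=0$. We may therefore define $J_2=\mathcal JJ_1$. It satisfies $\mathbb E_mJ_2\ge0$ for all $m$, because $\bar p\ge\alpha$.

After scaling and ordering the blocks, $A=\pm\operatorname{diag}(I,-\lambda I)$, where $\lambda=(1-|\varrho|)/(1+|\varrho|)$ tends to zero as $|\beta_0|\to\infty$. Write $Q=(Q_1,Q_2)$ accordingly. Let $G(x)=\exp(-\sqrt\lambda\|x\|^2)$, and let $\mathcal G_0$ be the operator of Appendix A.4 for the polynomial $\|x\|^2$ on $\mathbb R^d$. Define

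$$\phi_{\beta_0}\equiv\alpha+(1-\lambda^{1/4})\Big[J_0(Q_1)G(Q_2)-2\lambda J_1(Q_1)\,\mathcal G_0G(Q_2)+\lambda^2J_2(Q_1)\,\mathcal G_0^2G(Q_2)\Big].$$

The function $\mathcal G_0^iG$ equals $G$ times a polynomial of degree $i$ in $\|x\|^2$ with bounded coefficients. It is thus $O(\lambda^{-i/2})$ uniformly, and the last two terms in brackets are $O(\sqrt\lambda)$. Without them, $\phi_{\beta_0}$ lies in $[\alpha\lambda^{1/4},1-\alpha\lambda^{1/4}]$. So $\phi_{\beta_0}$ is a radial test for all large $|\beta_0|$. By (9), its power is

$$\alpha+(1-\lambda^{1/4})\big(\|q_1\|^2-\lambda\|q_2\|^2\big)^2\,\mathbb E_{q_1}[J_2]\,\mathbb E_{q_2}[G].$$

It is therefore unbiased. For the remaining bounded range of $\beta_0$, use the unbiased test of Proposition AT.

Let $U$ be an independent uniform variable on $(0,1)$, and take the confidence set $\{\beta_0:\phi_{\beta_0}\le U\}$. For fixed data, as $|\beta_0|\to\infty$, we have $\|Q_1\|^2\to d\hat F$ and $G(Q_2)\to1$. Hence $\phi_{\beta_0}\to\psi(d\hat F)$ unless $d\hat F\in\{c_1,c_2\}$. Almost surely, the set is bounded exactly when $\psi(d\hat F)=1$. This proves statement 2. ∎

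## References

Andrews, D. W. K., Moreira, M. J., and Stock, J. H. (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica*, 74(3):715–752.

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89(427):1012–1016.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143:1–40.

Ding, R. and Yap, L. (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 65(6):1365–1387.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

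Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*. Springer, New York, 3rd edition.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society, Providence.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *The Review of Economic Studies*, 89(5):2663–2686.

Moreira, M. J. (2009). Tests with correct size when instruments can be arbitrarily weak. *Journal of Econometrics*, 152(2):131–140.

Staiger, D. and Stock, J. H. (1997). Instrumental variables regression with weak instruments. *Econometrica*, 65(3):557–586.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 2:583–602.

Tate, R. F. and Klett, G. W. (1959). Optimal confidence intervals for the variance of a normal distribution. *Journal of the American Statistical Association*, 54(287):674–682.

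Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *The Annals of Mathematical Statistics*, 29(4):1028–1045.

Yap, L. (2025). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.
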